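# The slowest oscillating mode of random sparse Markov generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without detailed balance, a Markov process can relax through damped oscillations, which correspond to non-real eigenvalues of its generator. We ask how many modes precede the first oscillating one. We consider generators on random directed regular graphs with $D$ states, fixed degree $\varphi\ge2$ and iid edge weights. The weight density has all moments, is bounded by a multiple of $u^{\alpha-1}$, and is asymptotic to such a multiple at zero, with $\beta=\alpha\varphi\ge2$. This covers $\chi_2^2$ and uniform weights. We prove that, as $D\to\infty$, the first non-real eigenvalue has rank of order $\sqrt D$, with a Rayleigh limit law. Its decay rate is of order $D^{-1/(2\beta)}$ and its frequency is of order $1/D$. On this scale the oscillating modes converge to a Poisson process, whose intensity we express through the entropy and the stationary distribution of the jump chain.

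## I. Introduction

A continuous-time Markov chain on $D$ states is specified by its generator, or Kolmogorov operator, $\mathcal K$. Each eigenvalue $\lambda$ describes a relaxation mode with decay rate $|\operatorname{Re}\lambda|$ and frequency $|\operatorname{Im}\lambda|$. Detailed balance forces the spectrum to be real, so an oscillating mode is a signature of irreversibility.

Dense random generators have a large spectral gap and a complex bulk [1,2]. Nakerst, Denisov and Haque [3] introduced a sparse ensemble with $\varphi$ transitions into and out of each state. They found numerically that its bulk has Ginibre correlations already at $\varphi=2$. They also found that the gap is close to the smallest exit rate, which suggests that the slowest mode is a plain escape from one trap. This raises a question: *if the modes are listed from the slowest onwards, which is the first to oscillate, and at what frequency?*

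Earlier work concerns other scales or other geometries. For a related sparse ensemble, Ref. [4] gives a contour for the complex bulk that ends in a cusp at the origin. Ref. [5] uses the cavity method to study whether the leading eigenvalue of a sparse antagonistic matrix is real. For unweighted random digraphs there are rigorous results on the modulus of the second eigenvalue [6] and on the limiting density [7]. Slow spectra of reversible trap models, which are real, were analyzed in Refs. [8,9]. On disordered rings, complex eigenvalues appear through a delocalization transition [10]. We know of no result or prediction for the rank of the first oscillating mode in the ensemble of Ref. [3].

We answer the question for fixed $\varphi\ge2$ and the weights in Eq. (1) below. The first $o(\sqrt D)$ eigenvalues are real with high probability, and oscillations begin at rank of order $\sqrt D$.

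The mechanism is a three-step cycle. Probability leaves a trap $i$, an unusually large share of it reaches a second trap $j$ along a single path, and it returns to $i$ through the mixed remainder of the system. If both exit rates are near $x$, the cycle oscillates when the path has probability $\gtrsim1/(Dx)$ and the rates differ by $O(1/D)$. About $D^2x$ pairs have such a path, and each has suitable rates with probability about $x^{2\beta-1}/D$. The product is $k^2/D$, where $k\sim Dx^\beta$ is the rank. The proof makes this count exact and excludes all other sources of non-real eigenvalues.

Our treatment of the jump chain borrows from Bordenave, Caputo and Salez [11]. We use their sequential exploration, their entropic view of path weights, and their approximation of the stationary law by a martingale. The description of trap spectra by a rank-one perturbation goes back to Ref. [8].

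Section II defines the ensemble and states the result. Section III collects properties of the jump chain, which are proved in the Appendices. Section IV locates the slow eigenvalues, and Section V decides which of them are non-real. Section VI contains a summary and open questions.

## II. Random sparse Kolmogorov operators

### A. Basic information

Fix $\varphi\ge2$. Choose uniformly a directed graph on $D$ states, without loops or multiple edges, in which all in- and out-degrees equal $\varphi$. The edges carry iid rates $w_e>0$ with density

$$p(u)=u^{\alpha-1}\tilde p(u),\qquad \beta:=\alpha\varphi\ge2. \tag{1}$$

We assume that $\tilde p$ is bounded, that it is continuous and positive at $0$, and that $p$ has all moments. The $\chi^2_2$ and standard uniform weights of Ref. [3] have $\alpha=1$.

Let $J_i$ be the total rate out of state $i$. For an edge $e$ leaving $i$, put $P_e=w_e/J_i$. These numbers define the row-stochastic matrix $\mathcal P$ of the jump chain, and

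$$-\mathcal K^{T}=\mathcal J(I-\mathcal P),\qquad \mathcal J=\operatorname{diag}(J_i).$$

Write $\langle\cdot\rangle$ for averages. Let $J=w_1+\dots+w_\varphi$ and $B=w_1/J$. Define $C_J$, $\kappa$ and the entropy $h$ by

$$\Pr(J\le u)\sim C_Ju^\beta\quad(u\to0),\qquad \kappa=\langle 1/J\rangle^{-1},\qquad h=-\varphi\langle B\log B\rangle .$$

Let $W$ be the unique solution with mean one and finite variance of

$$W\overset{d}{=}B_1W^{[1]}+\dots+B_\varphi W^{[\varphi]}, \tag{2}$$

where the variables on the right are independent copies of $B$ and $W$. Let $W'$ be an independent copy of $W$.

Given $\mathcal P$, the $J_i$ are independent, with densities $f_i(u)\propto u^{\beta-1}\prod_e\tilde p(uP_e)$, where $e$ runs over the edges leaving $i$. The normalizing integral is bounded below. Hence, uniformly in $i$ and $\mathcal P$,

$$f_i(u)\le Cu^{\beta-1},\qquad f_i(u)=(\rho_i+o(1))u^{\beta-1}\quad(u\to0). \tag{3}$$

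Here $\rho_i$ is a bounded function of the jump probabilities at $i$, and $\langle\rho_i\rangle=\beta C_J$.

### B. Onset of oscillations

Order the eigenvalues $\lambda_1=0,\lambda_2,\dots$ of $\mathcal K$ by increasing $|\operatorname{Re}\lambda|$. Define a constant $\Theta$ and a positive random variable $\Omega$ by

$$\Theta=\frac{\pi\beta}{h}\langle\sqrt W\rangle^2,\qquad 
\Pr(\Omega>\omega)=\frac1{\langle\sqrt W\rangle^{2}}\left\langle\frac{WW'}{\sqrt{WW'+\omega^2/\kappa^2}}\right\rangle . \tag{4}$$

**Theorem.** *Fix $\varphi\ge2$ and a weight density as in Section II A, and let $D\to\infty$. For every $\tau_0>0$, the points*

$$\big(k/\sqrt D,\ D\operatorname{Im}\lambda_k\big),\qquad k\le\tau_0\sqrt D,\quad \operatorname{Im}\lambda_k>0,$$

*converge in law, together with their total number, to a Poisson process on $[0,\tau_0]\times(0,\infty)$ with intensity $2\Theta\tau\,d\tau\otimes\operatorname{Law}(\Omega)$.*

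*The index $k_*$ of the first non-real eigenvalue satisfies, for $\tau,s>0$,*

$$\Pr(k_*>\tau\sqrt D)\to e^{-\Theta\tau^2},\qquad 
\Pr\big(|\operatorname{Re}\lambda_{k_*}|>sD^{-1/(2\beta)}\big)\to e^{-\Theta C_J^2s^{2\beta}} .$$

*The rescaled frequency $D|\operatorname{Im}\lambda_{k_*}|$ converges in law to $\Omega$ and is asymptotically independent of $k_*/\sqrt D$.*

For gamma weights of shape $\alpha$, the variable $B$ is beta distributed, and Eq. (2) is solved by taking $\beta W$ to be a standard gamma variable of shape $\beta$. With $\psi$ the digamma function, this gives

$$\Theta=\frac{\pi\,\Gamma(\beta+\frac12)^2}{\Gamma(\beta)^2\,[\psi(\beta+1)-\psi(\alpha+1)]}.$$

For $\chi_2^2$ weights, $\Theta=9\pi^2/8$ at $\varphi=2$ and $\Theta=135\pi^2/128$ at $\varphi=3$. In both cases the limiting median of $k_*/\sqrt D$ is close to $1/4$.

## III. The jump chain

Throughout the proof,

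$$x=D^{-1/(2\beta)}\ge D^{-1/4},\qquad \ell=\lceil D^\epsilon\rceil,\qquad r=\Big\lfloor\frac{\log D}{10\log\varphi}\Big\rfloor .$$

The exponents in factors $\ell^{O(1)}$ depend only on $\beta$, and those in factors $D^{-c}$ do not depend on $\epsilon$. We fix $\epsilon>0$ so small that the latter factors always dominate. Constants $c,C>0$ may change from line to line. "Whp" means with probability tending to one. Matrix inequalities are entrywise.

Whp $\mathcal P$ is irreducible (Appendix A). Let $\nu$ be its stationary row vector and $\Pi=\mathbf 1\nu$. Put

$$\mathcal Y=\sum_{t\ge1}n_t\mathcal P^t,\qquad \mathcal V=\Pi+\sum_{t\ge1}t^{-3}\mathcal P^t,\qquad \mathcal R=\ell^{-3}\mathcal V .$$

The deterministic cutoff $n_t\in[0,1]$ is chosen in Appendix A. It equals $1$ for $t<\ell$ and $0$ for $t\ge2\ell$. Thus $\mathcal Y$ is a truncated Green function. The matrix $\mathcal V$ serves to bound errors, because

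$$\mathcal V^2\le C\mathcal V,\quad \mathcal V\mathbf 1\le C\mathbf 1,\quad \nu\mathcal V\le C\nu,\quad \mathcal Y\le8\ell^3\mathcal V,\quad \mathcal Y\mathbf 1\le2\ell\mathbf 1,\quad \nu\mathcal Y\le2\ell\nu . \tag{5}$$

Write

$$a_j=D\nu_j,\qquad y_{ij}=DxY_{ij},\qquad W_j=(\mathbf 1^T\mathcal P^r)_j .$$

Call a state $j$ *typical* if $a_j\ge x^{1/10}$, $|a_j/W_j-1|\le D^{-c}$ and $DV_{jj}\le x^{-1/2}$, for a sufficiently small fixed $c$.

**Proposition 1.** *Statements (a)–(c) hold whp, and (d) holds in probability.*

*(a) There is a real matrix $\mathcal Z$ with $(I-\mathcal P)\mathcal Z=I-\Pi$ and $|\mathcal Z-I-\mathcal Y|\le\Pi/D$.*

*(b) We have $\operatorname{tr}\mathcal V\le\ell$ and $\max_j a_j\le2\ell^3$. The column sums of $\mathcal Y$ are at most $2\ell^4$.*

*(c) All but $D^{1-c}$ states are typical.*

*(d) $\sum_k\nu_k/J_k\to1/\kappa$.*

Call an ordered pair $(i,j)$ of distinct typical states *clean* if $DV_{ji}\le x^{-1/2}$ and $R_{ij}\le Y_{ij}/\ell$. Call it *$M$-regular* if, in addition, $a_i,a_j,y_{ij}\in[1/M,M]$. For a constant $c_0>0$ put

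$$q_{ij}=\big[x(Y_{ij}+R_{ij})(\nu_i+xR_{ji})\big]^{1/2}\;\mathbb 1\{x(Y_{ij}+R_{ij})\ge c_0\nu_j\}. \tag{6}$$

This will bound the range of detunings over which the pair can oscillate.

**Proposition 2.** *(a) For every continuous $g$ with compact support in $(0,\infty)^3$, in probability,*

$$\frac1{D^2x}\sum_{(i,j)\ \mathrm{clean}}\rho_i\rho_j\,g(a_i,a_j,y_{ij})\to\frac{(\beta C_J)^2}{h}\int_0^\infty\big\langle W'g(W,W',y)\big\rangle\frac{dy}{y^2}.$$

*(b) For every $c_0>0$, the sum of $q_{ij}/(Dx)$ over pairs that are not $M$-regular tends to zero in probability as $D\to\infty$ and then $M\to\infty$.*

## IV. Slow eigenvalues ≈ trap levels

Fix $L>0$. We study $z=-\lambda$ with $\operatorname{Re}z\le Lx$. In Sections IV and V, averages are conditional on a matrix $\mathcal P$ satisfying Proposition 1(a)–(c). Estimates hold whp, uniformly in $z$ and in the states involved.

### A. A bordered matrix

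Add an index $\star$ for the mixed part of the system, and set

$$\mathcal H(z)=\begin{pmatrix}\mathcal J-z\mathcal Z&-\mathbf 1\\ \nu&0\end{pmatrix}.$$

Multiply the upper block row by the invertible matrix $I-\mathcal P+\Pi$, which fixes $\mathbf 1$. The upper left block becomes $(I-\mathcal P)\mathcal J-z$, plus a matrix whose columns are multiples of $\mathbf 1$. Column operations remove the latter. Since $\nu[(I-\mathcal P)\mathcal J-z]=-z\nu$, we obtain

$$\det\mathcal H(z)=\text{const}\cdot\det(\mathcal K+z)/z ,$$

with a nonzero constant. So the zeros of $\det\mathcal H$ are the nonzero eigenvalues of $-\mathcal K$, with multiplicity.

We will use the standard *cycle expansion*. Let $\mathcal X=\mathcal G-\mathcal N$, with $\mathcal G$ diagonal and invertible. The weight of a path or cycle is the product of $|N_{kl}|$ over its edges and $1/|G_{kk}|$ over its vertices. Suppose that the simple cycles, including loops, have total weight $\sigma\le1/4$. Leibniz's formula gives

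$$|\det\mathcal X/\det\mathcal G-1|\le e^\sigma-1,$$

and the same holds for all principal submatrices. By Cramer's rule, $(\mathcal X^{-1})_{kk}=(1+O(\sigma))/G_{kk}$, and $|(\mathcal X^{-1})_{kl}|$ is at most twice the total weight of the simple paths from $k$ to $l$.

### B. Absence of large frequencies

Whp $\max_iJ_i\le\ell$. By Gershgorin's theorem, an eigenvalue with $\operatorname{Re}z\le Lx$ then satisfies $|z|^2\le2\ell Lx$, so $|z|\le x^{1/3}$.

Suppose also that $|z|\ge2Lx$. Then $|J_k-z|\ge(J_k+|z|)/2$ for all $k$. Expand $\mathcal J-z\mathcal Z$ with $\mathcal G=\mathcal J-z$. The vertex weights are at most $2/J_k$ and the edge weights are at most $C\ell^3x^{1/3}V_{kl}$, independently of $z$.

By Eqs. (3) and (5), the resulting bound on the cycle sum has mean at most

$$\ell\sum_{m\ge1}(C\ell^3x^{1/3})^m=o(1).$$

The same bound holds for simple paths with at least one edge, when the starting point is weighted by $\nu$. Therefore $\mathcal J-z\mathcal Z$ is invertible, and

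$$\nu(\mathcal J-z\mathcal Z)^{-1}\mathbf 1=\sum_k\frac{\nu_k}{J_k-z}+o(1)=\frac1\kappa+o(1).$$

The last step uses Proposition 1(d) and $|(J_k-z)^{-1}-J_k^{-1}|\le Cx^{1/6}J_k^{-3/2}$. Hence $\det\mathcal H(z)\ne0$, and only $|z|<2Lx$ remains.

### C. Traps and levels

Let $\Lambda=\ell^{10}x$, and call the states in $T=\{i:J_i\le\Lambda\}$ *traps*. For $|z|\le6Lx$, let $\mathcal A(z)$ be the Schur complement of $\mathcal H(z)$ on $T\cup\{\star\}$.

Every eliminated state has $|z/(J_k-z)|\le C\ell^{-10}$, and $|\mathcal Z-I|\le C\ell^3\mathcal V$. The Neumann series for the eliminated block therefore converges, and Eq. (5) gives

$$\begin{gathered}A_{ij}=(J_i-z)\delta_{ij}-zY_{ij}+O(\ell^{-4}xV_{ij}),\\ A_{i\star}=-1+o(1),\qquad A_{\star j}=(1+o(1))\nu_j,\qquad A_{\star\star}=1/\kappa+o(1).\end{gathered}\tag{7}$$

For the last entry we used Proposition 1(d) and $\langle\sum_{k\in T}\nu_k/J_k\rangle\le C\Lambda^{\beta-1}$.

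Write $A_{ii}=J_i-\phi_i(z)$. Given $T$, the function $\phi_i$ does not depend on the exit rates of the traps, and

$$|\phi_i(z)-z|\le C\ell^3V_{ii}|z|.$$

At most $\ell^5$ states have $V_{ii}>\ell^{-4}$, and whp none of them is a trap. For the other states, Cauchy's estimate gives $\phi_i'=1+O(1/\ell)$ on $|z|\le5Lx$.

Define the *level* $E_i$ of a trap to be the real solution of $\phi_i(E_i)=J_i$ in this disc if $J_i\le4Lx$ and $V_{ii}\le\ell^{-4}$. Otherwise put $E_i=J_i$. Then

$$E_i=(1+o(1))J_i,\qquad A_{ii}(z)=(1+o(1))(E_i-z)\quad\text{for }|z|\le3Lx. \tag{8}$$

Given $T$ and the rates outside $T$, the levels are independent. Equation (3) and the bound on $\phi_i'$ show that, for distinct states $i_1,\dots,i_m$,

$$\Pr(i_k\in T,\ E_{i_k}\in du_k\text{ for all }k)\le(C\Lambda^{\beta-1})^m\,du_1\cdots du_m\quad\text{on }[0,\Lambda]^m. \tag{9}$$

### D. Clusters

Let $\eta=\ell^{30\beta}/D$. Surround each level by the open square $|\operatorname{Re}z-E_i|<\eta$, $|\operatorname{Im}z|<\eta$. The components of the union are rectangles, which we call *clusters*. Since $D\eta^\beta\to0$, whp they all lie in $\operatorname{Re}z>0$.

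By Eq. (9), the mean number of $m$-tuples of levels within distance $6\eta$ of each other is at most

$$\ell^{O(1)}x^{(m-2)(\beta-1)-1},\qquad m=2,3,4. \tag{10}$$

For $m=4$ this tends to zero. So no interval of length $6\eta$ contains four levels, and each cluster contains at most three.

For real $E$, put

$$g_k(E)=\frac{10}{\max(|E_k-E|,\eta)} .$$

By Eq. (8), this bounds $1/|A_{kk}(z)|$ whenever $|z-E|\le7\eta$ and $|z-E_k|\ge\eta$. We bound the cycle expansion of $\mathcal A$ about its diagonal as follows:

- a trap $k$ has weight $g_k(E)$, and $\star$ has weight $2\kappa$;
- the edges $k\to l$, $k\to\star$ and $\star\to l$ have weights $C\ell^3xV_{kl}$, $2$ and $2\nu_l$.

On averaging with Eq. (9), each trap contributes at most $\mu=\ell^{10\beta}x^{\beta-1}$.

The cycles $\star\to k\to\star$ have total weight at most $C\ell^3\log D/(D\eta)=o(1)$, by the bound on the number of levels per interval. Cycles with at least two traps have mean total weight at most

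$$\sum_{m\ge2}\Big[C\mu\,(C\ell^3x\mu)^{m-1}+\ell\,(C\ell^3x\mu)^m\Big]\le C\ell^{20\beta+3}x^{2\beta-1}.$$

The two terms count cycles that do and do not visit $\star$. Summing over the $O(x/\eta)$ points $E\in\eta\mathbb Z$ with $|E|\le4Lx$ gives $O(\ell^{3-10\beta})$. Thus whp the cycle sum is $o(1)$ at all these points simultaneously.

It follows that, for $|z|\le3Lx$ outside the clusters,

$$\det\mathcal A=(1+o(1))\,A_{\star\star}\prod_{i\in T}A_{ii}. \tag{11}$$

There are therefore no eigenvalues in that region other than $\lambda_1$. From now on we consider only clusters that meet $|z|\le2Lx$. By Rouché's theorem, *each contains as many eigenvalues as levels*. A cluster with one level contains a real eigenvalue, by conjugation symmetry.

The $J_i$ are unconditionally iid. Equation (8) therefore also gives

$$D^{-1/2}\,\#\{k:|\operatorname{Re}\lambda_k|\le sx\}\to C_Js^\beta \tag{12}$$

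in probability, uniformly for $s\le L$.

### E. Reduction to one cluster

Let $U$ be the set of traps of a cluster with two or three levels. For $z$ in its closed rectangle, eliminate $T\setminus U$ from $\mathcal A$ and call the result $\mathcal A^U$. We claim that

$$\mathcal A^U\text{ satisfies Eq. (7)},\qquad A^U_{ii}=E_i-z+o(\eta). \tag{13}$$

By the cycle expansion, the change in an entry is at most twice the total weight of the paths between its two indices through one or more distinct traps outside $U$. The endpoints carry no vertex weight.

For the entries $\star\star$ and $ii$, these paths are cycles already counted at the grid point nearest to $E_i$. The changes are thus $o(1)$ and $o(\eta)$, respectively.

It remains to obtain the errors in Eq. (7) for the other entries. Divide the path sums for $ii$, $ij$, $i\star$ and $\star j$, evaluated at $E=E_i$, by $xV_{ii}$, $xV_{ij}$, $1$ and $\nu_j$, respectively. Integration over the interior traps, using Eqs. (5) and (9), bounds each ratio by

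$$C\ell^3\sum_{m\ge1}(C\ell^3x\mu)^m=\ell^{O(1)}x^\beta .$$

By Eq. (10), the sum of these ratios over all pairs with $|E_i-E_j|\le6\eta$ has mean at most $\ell^{O(1)}x^{\beta-1}$. Whp every ratio is therefore below $\ell^{-4}$. This proves Eq. (13).

## V. Non-real eigenvalues

### A. Clusters of three levels

The bound (10) for triples is at most $\ell^{O(1)}$. It gains a factor $D^{-c}$ if we impose any one of the following conditions:

- one of the states is atypical;
- two of the states have $DV_{ij}>x^{-1/2}$, which holds for a fraction $O(x^{1/2})$ of all pairs;
- two of the levels are closer than $x^{1/10}/D$.

So whp none of these occurs in any cluster of three. Within such a cluster, $E_i-J_i$ and $A^U_{ij}-(J_i-z)\delta_{ij}$ are then $O(\ell^3x^{1/2}/D)$. Expanding the $4\times4$ determinant at $z=J_i$ gives

$$\det\mathcal A^U(J_i)=(1+o(1))\,\nu_i\prod_{k\in U\setminus\{i\}}(J_k-J_i)+O\big(\ell^{O(1)}x^{1/2}D^{-3}\big).$$

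The first term has modulus at least $cx^{3/10}D^{-3}$, so it dominates. Its sign alternates over the three values $J_i$. The cluster thus contains two real eigenvalues, and by symmetry the third is real too.

### B. Clusters of two levels

Let $U=\{i,j\}$. Eliminating $\star$ leaves a $2\times2$ matrix $\mathcal F$, real for real $z$, with

$$F_{kl}(z)=(J_k-z)\delta_{kl}-zY_{kl}+(1+o(1))\kappa\nu_l+O(xR_{kl}/\ell). \tag{14}$$

By Eq. (13), $F_{ii}=E_i-z+o(\eta)$. It has a unique zero $E_i'$ within $\eta/2$ of $E_i$, and this zero is real. The same holds for $j$. By Cauchy's estimate, both diagonal entries have derivative $-1+o(1)$ between $E_i'$ and $E_j'$.

Suppose that the two eigenvalues in the cluster are non-real. By Eq. (11), $\det\mathcal F$ is positive at the two real ends of the rectangle, so it is positive on the whole segment between them. At $z=(E_i'+E_j')/2$ this yields

$$F_{ij}F_{ji}<F_{ii}F_{jj}\le-\tfrac15(E_i'-E_j')^2 .$$

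Label the pair so that $F_{ij}<0<F_{ji}$ at this point. Since $z>0$, Eq. (14) implies

$$x(Y_{ij}+R_{ij})\ge c_0\nu_j,\qquad |F_{ij}|\le Cx(Y_{ij}+R_{ij}),\qquad F_{ji}\le C(\nu_i+xR_{ji}),$$

with $c_0>0$ depending only on $L$ and $\kappa$. Consequently

$$|E_i'-E_j'|\le Cq_{ij},\qquad |F_{jj}(E_i')|\le Cq_{ij}. \tag{15}$$

The matrix $\mathcal F$ is the Schur complement of $\mathcal H$ on $\{i,j\}$. As long as $j$ is a trap, neither $E_i'$ nor $F_{jj}-J_j$ depends on $J_j$. Given all other rates, Eq. (15) therefore confines $J_j$ to an interval of length $Cq_{ij}$.

Also $J_i,J_j\le3Lx$. By Eq. (3), the probability that $(i,j)$ produces non-real eigenvalues in this way is at most

$$Cx^\beta\cdot x^{\beta-1}q_{ij}=\frac{Cq_{ij}}{Dx}.$$

Now apply Proposition 2(b). With probability tending to one as $D\to\infty$ and then $M\to\infty$, *every non-real eigenvalue with $\operatorname{Re}z\le Lx$ comes from an $M$-regular pair*. By Eqs. (14) and (15), that pair has $D|J_j-J_i|\le C_M$, where $C_M$ does not depend on $D$.

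### C. Poisson limit

Fix $M$ such that $M$ and $1/M$ are not atoms of $W$. To each $M$-regular pair attach the point

$$(s,\xi,a,b,y)=\big(J_i/x,\ D(J_j-J_i),\ a_i,\ a_j,\ y_{ij}\big),$$

and keep it if $s\le2L$ and $|\xi|\le C_M$. By Eq. (3) and Proposition 2(a), the conditional mean measure of these points converges in probability to the restriction of

$$\frac{(\beta C_J)^2}{h}\,s^{2\beta-2}ds\;d\xi\;\Pr(W\in da)\;b\Pr(W\in db)\;\frac{dy}{y^2}. \tag{16}$$

We use the Chen–Stein theorem in the following form [12, Theorem 2]. Suppose each indicator in a finite family is independent of the collection of those outside its neighborhood. Then the family is within total variation distance $O(b_1+b_2)$ of independent Poisson variables with the same means. Here $b_1$ sums products of means over neighbors, including equal indices, and $b_2$ sums joint probabilities over distinct neighbors.

Take one indicator for each regular pair and each cell of a finite partition of the point space. Two indicators are neighbors if their pairs share a state. A regular pair has

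$$DV_{ij}\ge\frac1{8M\ell^3x}>x^{-1/2}, \tag{17}$$

so its reverse is not regular. By Eq. (5) there are at most $2M\ell D^2x$ regular pairs, and each has $O(D)$ neighbors. Equation (3) gives

$$b_1+b_2=O\big(\ell D^2x\cdot D\cdot x^\beta(x^{\beta-1}/D)^2\big)=O(\ell x^{\beta-1})\to0 .$$

The points therefore converge to a Poisson process with intensity (16).

The two levels of a retained pair belong to one cluster. By Eq. (17) and Section V A, whp this cluster has no third level. With $z=J_i+\zeta/D$, Eq. (14) becomes

$$D\mathcal F=\begin{pmatrix}\kappa a-\zeta&\kappa b-sy\\ \kappa a&\xi+\kappa b-\zeta\end{pmatrix}+o(1),$$

locally uniformly in $\zeta$. Put

$$\Delta=\kappa a(sy-\kappa b)-\tfrac14(\xi+\kappa b-\kappa a)^2 .$$

By Hurwitz's theorem and conjugation symmetry, the two eigenvalues are eventually real if the limit point has $\Delta<0$. If $\Delta>0$, they are non-real, with $D\operatorname{Im}z\to\pm\sqrt\Delta$. The set $\Delta=0$ has measure zero under (16). We choose $C_M$ large enough that $\Delta>0$ implies $|\xi|<C_M$.

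Now let $M\to\infty$, which Section V B permits. For $\omega\ge0$, the set of $\xi$ with $\Delta>\omega^2$ has length

$$4\,[\kappa asy-\kappa^2ab-\omega^2]_+^{1/2}.$$

Integrate over $y$ using

$$\int_0^\infty(uy-v)_+^{1/2}\,\frac{dy}{y^2}=\frac{\pi u}{2\sqrt v}.$$

We find that the points $(|\operatorname{Re}\lambda|/x,\ D\operatorname{Im}\lambda)$ with $\operatorname{Im}\lambda>0$ and $|\operatorname{Re}\lambda|\le Lx$ converge, together with their number, to a Poisson process. Its intensity on $ds\times(\omega,\infty)$ is

$$\frac{2\pi(\beta C_J)^2}{h}\,s^{2\beta-1}ds\,\left\langle\frac{\kappa WW'}{\sqrt{\kappa^2WW'+\omega^2}}\right\rangle .$$

By Eq. (12), the rescaled rank is $\tau=C_Js^\beta$. In this variable the intensity is $2\Theta\tau\,d\tau\,\Pr(\Omega>\omega)$. Since $L$ is arbitrary, this proves the Poisson limit in the Theorem. The statements about $k_*$ follow by taking the first point. ∎

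## VI. Discussion

### A. Summary of results

For fixed $\varphi\ge2$ and weights as in Section II A, the slow end of the spectrum is exactly real up to a rank of order $\sqrt D$. The first oscillations come from pairs of traps with nearly equal exit rates, joined by one unusually probable path. The rank scale $\sqrt D$, the Rayleigh law and the frequency scale $1/D$ are common to all these ensembles.

These modes are strongly damped. Their ratio of frequency to decay rate is of order $D^{-1+1/(2\beta)}$, so a plot of the full spectrum would not separate them from the real axis.

### B. Open questions

(1) The Theorem suggests that about $2\Theta k^2/D$ of the first $k$ eigenvalues are non-real. How far beyond $k\sim\sqrt D$ does this remain true?

(2) For $\beta<2$, Eq. (10) no longer restricts the clusters in the same way. Does the scale $\sqrt D$ persist?

(3) The many-body models of Ref. [3] motivate $\varphi\sim\log D$. Our proof needs polynomially small exit rates and does not cover that regime.

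## Appendix A: Mixing of the jump chain

In both Appendices we use the configuration model. Each state has $\varphi$ outgoing and $\varphi$ incoming half-edges, which are matched uniformly, and the $P_e$ are attached to the outgoing ones. The graph is simple with probability bounded away from zero, and conditionally on this it is uniform. It therefore suffices to prove Propositions 1 and 2 in this model.

A path $\gamma$ is a sequence of consecutive edges, and $w(\gamma)=\prod_{e\in\gamma}P_e$. In this Appendix we prove Proposition 1(a).

### 1. Graph estimates

The probability that some set of $k\le D/2$ states has at most $ck$ outgoing edges is bounded by

$$\binom Dk\sum_{m\le ck}\binom{\varphi k}{m}\binom{\varphi D}{m}\Big/\binom{\varphi D}{\varphi k}\le\big[(k/D)^{1-c}(e\varphi/c)^{2c}\big]^k .$$

Here we used $\binom{\varphi D}{\varphi k}\ge\binom Dk^2$. For small $c$ the sum over $k$ tends to zero. Every set has equally many incoming and outgoing edges, so whp

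$$e(S,S^c)\ge c\min(|S|,|S^c|)\quad\text{for all }S, \tag{A1}$$

where $e(S,S^c)$ counts the edges leaving $S$. The graph is then strongly connected, with diameter $O(\log D)$.

Since $\Pr(B\le u)\le Cu^\alpha$, whp all $P_e\ge D^{-2/\alpha}$. Some state has $\nu_j\ge1/D$, and hence

$$\min_j\nu_j\ge e^{-C\log^2D}. \tag{A2}$$

Let $e(S)$ count the edges within $S$. A union bound gives

$$\Pr\big(\exists S:|S|=k,\ e(S)\ge m\big)\le(e2^\varphi)^k(k/D)^{m-k}. \tag{A3}$$

Put $\epsilon'=\epsilon/6$. Choose $c_1>0$ with $c_1\log\varphi<\epsilon'/2$ and $c_1\log(e2^\varphi)<1/2$. By Eq. (A3), whp $e(S)\le|S|$ whenever $|S|\le c_1\log D$.

Call a state *branching* if all its $P_e$ are at most $1-\delta_0$. States fail to be branching independently, with a probability $q$ that tends to zero with $\delta_0$. There are at most $D(2e\varphi)^k$ weakly connected sets of size $k$. Each has a non-branching majority with probability at most $2^kq^{k/2}$. So for small $\delta_0$, whp every connected set of size at least $c_1\log D$ is at least half branching.

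The mean number of directed cycles with no branching state is at most $\sum_{k\ge1}(\varphi q)^k$. We assume there is no such cycle. This costs probability $O(q)$, and $q$ can be taken arbitrarily small.

Put $\vartheta=1/(1+\epsilon')$, and define $\delta_1>0$ by $1+3\delta_1=(1-\delta_0)^{\vartheta-1}$. By Eq. (A3), for some $c_2>0$, whp $e(S)\le(1+\delta_1)|S|$ whenever $|S|\le c_2D$. Combining these facts, every connected set with $|S|\le c_2D$ satisfies

$$e(S)\le|S|+2\delta_1\,\#\{\text{branching states in }S\}. \tag{A4}$$

### 2. Probable paths reach most states

Fix any starting state $i$. Let $g(v)$ be the maximum of $w(\gamma)^\vartheta$ over paths from $i$ to $v$, with $g(i)=1$. Following the most probable edge at each step, we meet a branching state $v_0$ within $c_1\log D+1$ steps. Thus $g(v_0)\ge D^{-\epsilon'}$.

Let $g_0$ be the $\lfloor c_2D\rfloor$-th largest value of $g$. For $u\ge g_0$, the set $S_u=\{g>u\}$ is connected or empty, and it obeys Eq. (A4). An edge $e$ leaving $v$ with $g(v)P_e^\vartheta>u$ lies within $S_u$. Integrating Eq. (A4) over $u\ge g_0$ gives

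$$\sum_{v\in S_{g_0}}\Big(g(v)\sum_{e\text{ leaving }v}P_e^\vartheta-\varphi g_0\Big)\le\sum_{v\in S_{g_0}}g(v)\big(1+2\delta_1\mathbb 1\{v\text{ branching}\}\big).$$

The inner sum is at least $1$, and it is at least $1+3\delta_1$ at a branching state. So either $g_0\ge g(v_0)$, or $\delta_1g(v_0)\le\varphi Dg_0$. In both cases $g_0\ge cD^{-1-\epsilon'}$.

Hence $\lfloor c_2D\rfloor$ states are reached by simple paths with $w(\gamma)\ge cD^{-(1+\epsilon')^2}$. These paths have length $O(\log D)$, since at least half of the states on a long simple path are branching.

By Eq. (A1), a set of size between $\lfloor c_2D\rfloor$ and $2D/3$ has at least $c_3D$ outgoing edges, for some $c_3>0$. Whp fewer than $c_3D/2$ edges in the whole graph have $P_e$ below a sufficiently small constant. A bounded number of further steps therefore reaches $2D/3$ states, at the cost of a constant factor in $w(\gamma)$.

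### 3. Construction of $\mathcal Z$

Let $m=\lfloor\log^2D\rfloor$ and $\bar{\mathcal P}=(m+1)^{-1}\sum_{t=0}^m\mathcal P^t$. The sets reached from any two starting states share at least $D/3$ states. So whp, for all $i,i'$,

$$\sum_j\min(\bar P_{ij},\bar P_{i'j})\ge D^{-3\epsilon'}=D^{-\epsilon/2}.$$

Let $N$ equal $\ell$ plus the sum of $\lfloor\ell/m\rfloor$ independent uniform variables on $\{0,\dots,m\}$. Put $n_t=\Pr(N>t)$ and

$$\mathcal E=\mathcal P^\ell\bar{\mathcal P}^{\lfloor\ell/m\rfloor}-\Pi .$$

By Dobrushin's contraction inequality, the rows of $\mathcal E$ have absolute sums at most $2\exp(-D^{\epsilon/3})$. Telescoping gives

$$(I-\mathcal P)(I+\mathcal Y)=I-\Pi-\mathcal E=(I-\Pi)(I-\mathcal E).$$

Take $\mathcal Z=(I+\mathcal Y)(I-\mathcal E)^{-1}$. The entries of $\mathcal Z-I-\mathcal Y$ are $O(\ell\exp(-D^{\epsilon/3}))$, and Eq. (A2) gives Proposition 1(a). ∎

## Appendix B: Stationary distribution and path statistics

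As in Ref. [11], we reveal edges only when they are needed. While at most $D$ edges have been revealed, a new edge lands in a given set of $k$ states with probability at most $2k/D$. An exploration of $m$ edges can thus be coupled, except with probability $O(m^2/D)$, to the *tree model*. In that model every new edge leads to a new state with independent jump probabilities.

Write $\theta=\varphi\langle B^2\rangle<1$. Let $X_t$ be the jump chain with a uniform starting point.

### 1. Proof of Proposition 1(b)–(d)

**(b)** A walk can return to its start only if a newly revealed edge lands there. Thus $\langle\operatorname{tr}\mathcal P^t\rangle\le2t$, and Markov's inequality gives $\operatorname{tr}\mathcal V\le\ell$ whp.

Next run $m$ walks of length $t\le2\ell$ from independent uniform starting points. They share an endpoint only if each walk after the first hits an earlier one. Hence

$$\Big\langle\sum_j\big(D^{-1}\mathbf 1^T\mathcal P^t\big)_j^m\Big\rangle\le(C_m\ell^2/D)^{m-1}.$$

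Taking $m>1/\epsilon$ shows that whp $(\mathbf 1^T\mathcal P^t)_j\le\ell^3$ for all $j$ and all $t\le2\ell$. Together with the bound on $\mathcal E$, this proves (b).

**(c)** In the tree model, $W_j$ is the $r$-th iterate $W^{(r)}$ of Eq. (2), started from $W^{(0)}=1$. These iterates form a martingale whose increments have variance $O(\theta^r)$, and they converge to $W$.

In the graph, $(\mathbf 1^T\mathcal P^{t})_j\le\varphi^{t}$ always. The coupling therefore gives

$$\big\langle|(\mathbf 1^T\mathcal P^{r+1}-\mathbf 1^T\mathcal P^r)_j|\big\rangle\le C\theta^{r/2}+C\varphi^{3r}/D\le D^{-c}.$$

Multiplication by $\mathcal P$ does not increase the absolute sum of a row vector. Telescoping up to time $N\le2\ell$ shows that whp

$$\sum_j|a_j-W_j|\le D^{1-c}. \tag{B1}$$

We also need the left tail of $W$. By Eq. (2), $\Pr(W=0)=\Pr(W=0)^\varphi$. As $\langle W\rangle=1$, it follows that $W>0$ almost surely. Equation (2) also gives

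$$\Pr(W\le u^2)\le\big(Cu^\alpha+\Pr(W\le u)\big)^2,$$

where we take $C\ge1$. The function $G(u)=4\max(Cu^\alpha,\Pr(W\le u))$ thus satisfies $G(u^2)\le G(u)^2$ and $G(0+)=0$. Iteration gives $\Pr(W\le u)\le Cu^c$.

Since $\langle|W-W^{(r)}|\rangle\le D^{-c}$, for every sufficiently small $c'>0$ the fraction of states with $W_j<D^{-c'}$ is polynomially small whp. By Eq. (B1), so is the fraction with $|a_j-W_j|>D^{-2c'}$. Finally, (b) shows that at most $\ell Dx^{1/2}$ states have $DV_{jj}>x^{-1/2}$. This proves (c).

**(d)** Let $m_k$ be the mean of $1/J_k$ given $\mathcal P$. By Eq. (3), the conditional moments of $1/J_k$ of order $3/2$ are bounded. Since $\max_k\nu_k\to0$, the weighted law of large numbers gives $\sum_k\nu_k(1/J_k-m_k)\to0$.

By Eq. (B1), $\sum_k\nu_km_k$ differs by $o(1)$ from the average of $m_{X_r}$ over the walk. Coupling one and two independent walks to the tree model shows that this average has mean $1/\kappa+o(1)$ and variance $o(1)$. ∎

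### 2. Discarding exceptional paths

Give a path $\gamma$ of length $t\ge1$ the mass $Q(\gamma)=n_tw(\gamma)/D$. The paths from $i$ to $j$ then have total mass

$$Y_{ij}/D=y_{ij}/(D^2x),$$

and all paths together have mass at most $2\ell$.

Call a path from $i$ to $j$ *bad* in any of the following four cases, and *good* otherwise.

*(i) The pair $(i,j)$ is not clean.* Equal or atypical endpoints account for mass $\ell^{O(1)}D^{-c}$, by Proposition 1(b),(c). Pairs with $DV_{ji}>x^{-1/2}$ have mass at most $x^{1/2}\operatorname{tr}(\mathcal Y\mathcal V)\le C\ell^4x^{1/2}$. Pairs with $Y_{ij}<\ell R_{ij}$ have mass at most $C\ell^{-2}$.

*(ii) $D(Y_{ij}-n_tw(\gamma))>x^{-1/2}$.* Two walks with a common start can follow different paths to the same endpoint only if the tree coupling fails. Summing over their lengths gives

$$\Big\langle\sum_\gamma Q(\gamma)\,(Y_{ij}-n_tw(\gamma))\Big\rangle\le C\ell^4/D .$$

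So this case has mean mass at most $C\ell^4x^{1/2}$.

*(iii) $t\ge\ell$ and $w(\gamma)>D^{-2}$.* In the tree model, the mean of $w(\gamma)$ along the walk is $\theta^t$. This case has mean mass $O(\ell D^2\theta^\ell+\ell^3/D)$.

*(iv) $t\le r$ and $w(\gamma)\le D^{-1/2}$.* This case has mass at most $2\varphi^rD^{-1/2}$.

Thus whp $Q(\text{bad})\le C\ell^{-2}$.

Good paths with $t\ge\ell$ have $y_{ij}\le2x^{1/2}$. Good paths with $t\le r$ have $y_{ij}\ge D^{1/4}$. On the remaining good paths,

$$a_i=(1+o(1))W_i,\qquad a_j=(1+o(1))W_j,\qquad |y_{ij}-Dx\,w(\gamma)|\le x^{1/2}. \tag{B2}$$

### 3. Proof of Proposition 2(a)

In the tree model, the probabilities of the edges used by the walk are iid with law $\varphi u\Pr(B\in du)$. So $-\log w(\gamma)$ is a sum of iid positive, non-lattice variables with mean $h\le\log\varphi$.

For partial sums $\Sigma_m$ of such variables, the renewal theorem [13] states that

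$$\sum_m\langle f(u-\Sigma_m)\rangle\to\frac1h\int f\qquad(u\to\infty)$$

for continuous $f$ of compact support. Moreover, the mean number of partial sums in a unit interval is uniformly bounded.

For $t>r$, the following five objects are independent in the tree model:

- $W_{X_0}$, which has the law of $W^{(r)}$;
- the first step, together with $\rho_{X_0}$;
- the next $t-r-1$ steps;
- the last $r$ steps, together with $W_{X_t}$;
- $\rho_{X_t}$.

Only the law of the third depends on $t$. The law of $W_{X_t}$ is $b\Pr(W^{(r)}\in db)$. Indeed, $W^{(r)}$ is a sum of products along $\varphi^r$ equivalent branches, and size-biasing it amounts to size-biasing the factors on one branch.

The first step and the last $r$ steps contribute at most $(\frac1{10}+o(1))\log D$ to $-\log w(\gamma)$ whp, whereas $\log(Dx)\ge\frac34\log D$. We may therefore apply the renewal theorem to the middle steps. With $\tilde g(a,b,y)=g(a,b,y)/y$, it gives

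$$\sum_{r<t<\ell}\big\langle\rho_{X_0}\rho_{X_t}\,\tilde g\big(W_{X_0},W_{X_t},Dx\,w(\gamma)\big)\big\rangle\to\frac{(\beta C_J)^2}h\int_0^\infty\langle W'g(W,W',y)\rangle\frac{dy}{y^2}. \tag{B3}$$

The omitted terms $t\ge\ell$ contribute only $O(D^2\theta^\ell)$.

In the graph, consider the same sum averaged over the walk alone. For one walk, or for two walks with independent starts, the coupling of the paths and their endpoint neighborhoods fails with probability $O((\ell+\varphi^r)^2/D)$. There are at most $\ell^2$ pairs of lengths. So the mean of this sum has the limit (B3), and its variance tends to zero.

The sum in Proposition 2(a) is the $Q$-integral of $\rho_i\rho_j\tilde g(a_i,a_j,y_{ij})$ over paths with clean endpoints. Bad paths contribute $o(1)$ to either sum. On good paths we use Eq. (B2) and the uniform continuity of $\tilde g$. The total error is $o(1)$ in probability, because paths with $Dx\,w(\gamma)$ in a fixed compact subset of $(0,\infty)$ have bounded mean mass. ∎

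### 4. Proof of Proposition 2(b)

In Eq. (6), use $\sqrt{\nu_i+xR_{ji}}\le\sqrt{\nu_i}+\sqrt{xR_{ji}}$. By Cauchy–Schwarz and Eq. (5), the second term contributes $O(Dx/\ell)$ to $\sum q_{ij}$.

In the first term, the pairs with $R_{ij}>Y_{ij}$ contribute at most

$$Cx\sum_{ij}R_{ij}\sqrt{\frac{\nu_i}{\nu_j}}\le Cx\Big(\sum_{ij}R_{ij}\Big)^{1/2}\Big(\sum_{ij}\frac{\nu_iR_{ij}}{\nu_j}\Big)^{1/2}=O(Dx/\ell^3).$$

After division by $Dx$, the rest is at most a constant times the $Q$-integral of

$$\Phi=\sqrt{a_i/y_{ij}}\;\mathbb 1\{y_{ij}\ge c_0a_j/2\}$$

over paths whose endpoints are not $M$-regular.

Stationarity gives

$$\int\Phi^2\,dQ\le\frac CD\sum_{ij}\frac{\nu_iY_{ij}}{\nu_j}\le C\ell .$$

So bad paths contribute $O(\ell^{-1/2})$, by Cauchy–Schwarz. Good paths with $t\ge\ell$ have $\Phi=0$, since $a_j\ge x^{1/10}$. Good paths with $t\le r$ contribute $O(\ell^{5/2}D^{-1/8})$.

On the remaining paths with $\Phi\ne0$, all three approximations in Eq. (B2) have relative error $o(1)$. Also $\Phi\le C\ell^{3/2}x^{-1/20}$ there, so failures of the tree coupling contribute $o(1)$ in mean.

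It remains to estimate, in the tree model, the sum over $t>r$ of the mean of $\sqrt{a/y}$, where $(a,b,y)=(W_{X_0},W_{X_t},Dx\,w(\gamma))$. The sum is restricted to

$$y\ge c_0b/4,\qquad (a,b,y)\notin[2/M,M/2]^3 .$$

In this region, either $y>M/2$, or one of $a,b$ lies outside $[C/M,M/C]$.

Given $a$, $b$ and the first and last $r$ steps, the uniform renewal bound gives

$$\sum_t\big\langle y^{-1/2}\,\mathbb 1\{y\ge y_0\}\big\rangle\le Cy_0^{-1/2}\qquad\text{for all }y_0>0.$$

The case $y>M/2$ thus contributes $O(M^{-1/2})$. The other case contributes at most $C$ times the mean of $\sqrt{a/b}$ on that event. Since $b$ is size-biased and $\langle W^{(r)}\rangle=1$, this is at most

$$C\Big\langle\sqrt{W^{(r)}}\;\mathbb 1\{W^{(r)}\notin[C/M,M/C]\}\Big\rangle=O(M^{-1/2}).$$

Markov's inequality completes the proof. ∎

## References

[1] C. Timm, Phys. Rev. E **80**, 021140 (2009).

[2] C. Bordenave, P. Caputo and D. Chafaï, *Spectrum of Markov generators on sparse random graphs*, Comm. Pure Appl. Math. **67**, 621 (2014).

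[3] G. Nakerst, S. Denisov and M. Haque, *Random sparse generators of Markovian evolution and their spectral properties*, arXiv:2302.12762.

[4] W. Tarnowski, D. Chruściński, S. Denisov and K. Życzkowski, *The many faces of random Markov generators*, arXiv:2612.42745.

[5] L. Giammanco, P. Valigi and C. Cammarota, *Spectral properties and phase diagrams of sparse antagonistic random matrices with diagonal disorder and Jacobian-like structure*, arXiv:2606.25925.

[6] S. Coste, *The spectral gap of sparse random digraphs*, arXiv:1708.00530; C. Bordenave and Y. Zhu, *A second eigenvalue lower bound for the directed configuration model*, arXiv:2611.07104.

[7] Y. He and J. Huang, *The oriented Kesten–McKay law for random regular digraphs*, arXiv:2609.05297.

[8] A. Bovier and A. Faggionato, *Spectral characterization of aging: the REM-like trap model*, Ann. Appl. Probab. **15**, 1997 (2005).

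[9] R. G. Margiotta, R. Kühn and P. Sollich, *Spectral properties of the trap model on sparse networks*, arXiv:1802.10144.

[10] N. Hatano and D. R. Nelson, Phys. Rev. Lett. **77**, 570 (1996); D. Hurowitz and D. Cohen, Sci. Rep. **6**, 22735 (2016).

[11] C. Bordenave, P. Caputo and J. Salez, *Random walk on sparse random digraphs*, arXiv:1508.06600; *Cutoff at the "entropic time" for sparse Markov chains*, Probab. Theory Relat. Fields **173**, 261 (2019).

[12] R. Arratia, L. Goldstein and L. Gordon, *Two moments suffice for Poisson approximations: the Chen–Stein method*, Ann. Probab. **17**, 9 (1989).

[13] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Chap. XI.
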